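\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Distributed Online Learning with Multiple Kernels:\\ Logarithmic Regret at Every Learner with Exact Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices in a network often have to share one predictor although their data differ. Chae and Hong stated that their multiple kernel method gives every learner regret $\Oc(\sqrt T)$ on its own data, with consensus violation $\Oc(\sqrt T)$. We give a method with no consensus violation and expected absolute regret $\Oc(\Delta+d\log T)$ at every learner, measured against the network's best function in hindsight. Here $\Delta$ is the network diameter and $d$ is the number of random features. The bound holds for smooth curved losses, such as the squared and logistic losses, when the learners draw independent i.i.d.\ streams from arbitrary different distributions. It does not depend on the number of learners. For regularized losses and arbitrary streams, we determine the optimal per-learner regret in terms of the drift of the data. Both bounds are tight on every connected graph. The lower bounds also show that some restriction on the data is necessary: the $\Oc(\sqrt T)$ statement cannot hold for all streams.
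\end{abstract}

\section{Introduction}\label{sec:intro}

The devices of an Internet-of-Things system observe separate data streams and exchange messages only with nearby devices. When they must use a common predictor, each device is concerned with how that predictor performs on its own data. A bound on the total loss of the network does not settle this, because the gain of one device can hide the loss of another.

Kernel methods supply nonlinear predictors, and a dictionary of kernels removes the need to choose one in advance. Random features \cite{RR} make the problem finite-dimensional, which Shen, Chen and Giannakis \cite{SCG} used for online multiple kernel learning. Chae and Hong \cite{CH} carried this approach to networks with their method DOMKL. Their main result \cite[Theorem 2]{CH} states that \emph{every} learner has regret $\Oc(\sqrt T)$ on its own losses and consensus violation $\Oc(\sqrt T)$. The later version \cite{CH2} states the same rates. It defines regret against the best function in the sum of the kernel spaces under the consensus constraint. We know of no better rates for this per-learner problem.

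Later work bounds losses summed over the network. Ortega and Jafarkhani \cite{OJ} obtain $\Oc(\sqrt T)$ for multiple kernels with quantized messages. For $J$ learners and spectral gap $\rho$, Wan et al.\ \cite{Wan} obtain $\tilde\Oc(J\rho^{-1/4}\sqrt T)$ for convex losses and $\tilde\Oc(J\rho^{-1/2}\log T)$ for strongly convex losses. Qiu, Zhang and Wan \cite{QZW} obtain $\Oc(Jd\rho^{-1/2}\log^2T)$ for exp-concave losses and linear regression. These results allow adversarial data, but their rates do not transfer to individual learners. In Section~\ref{sec:ex}, following the leader has summed regret $\Oc(\log T)$ on i.i.d.\ data while one learner has expected regret of order $\sqrt T$.

\textbf{Contributions:} We propose a method in which the \emph{average} of the past predictors \emph{tracks} the current \emph{leader} (named ATL). Our results are as follows.
\begin{itemize}
\item ATL has zero consensus violation on every stream. It needs no counterpart of assumption (a4) of \cite{CH}, which postulates that the kernel weights of neighbors become close.
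\item For regularized losses and arbitrary streams, learner $j$ has regret $\Oc(\Delta+W_0+\sqrt{W_0W_j})$, where $W_0$ and $W_j$ measure the drift of the network's data and of its own data (Theorem~\ref{thm1}). For any data sets presented in random order, this is $\Oc(\Delta+\log T)$ in expectation.
\item Without regularization, and for heterogeneous i.i.d.\ streams, every learner has expected absolute regret $\Oc(\Delta+d\log T)$ (Theorem~\ref{thm2}). The constant depends only on the loss function. A learner working alone already needs $d\log T$, so exact consensus costs only an additive $\Delta$.
\item Both bounds are optimal on every connected graph (Theorem~\ref{thm3}).
\end{itemize}

These theorems use hypotheses that \cite{CH} does not state: smoothness, curvature, and control of the drift. Neither of the last two can be dropped (Section~\ref{sec:ex} and Theorem~\ref{thm3}), and \cite[Theorem 2]{CH} is false in its stated generality (Remark~\ref{rem:false}). For convex Lipschitz losses and arbitrary streams, a safeguarded version of ATL keeps the $\Oc(\sqrt T)$ rate on average over the learners (Corollary~\ref{cor}).

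Several ideas come from elsewhere. Correcting past deviations during the remaining time is the principle of re-solving in revenue management and online linear programming \cite{Jasin,LY}. Our update has the form of a jackknife pseudo-value \cite{Tukey}. Exchanging sufficient statistics and clipping predictions also occur in \cite{QZW}. The two-phase lower bound is in the style of \cite{MTY}. Other tools are credited where they are used.

Section~\ref{sec:pre} fixes the model, Section~\ref{sec:methods} describes ATL, and Section~\ref{sec:TA} states and proves the theorems. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes.

\emph{Notations:} We write $[N]=\{1,\dots,N\}$ and $m(n)=\min\{n,T-n\}$. The Euclidean norm is $\|\cdot\|$. For a positive semidefinite matrix $M$, $\|h\|_M^2=h^\top Mh$ and $M^+$ is the pseudoinverse. The positive constants $C,c$ may change from line to line.

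\section{Preliminaries}\label{sec:pre}

The dictionary contains $P$ shift-invariant kernels. Kernel $p$ is represented by $D$ frequencies $\nu_{p,i}$, sampled from its spectral measure and shared by all learners:
\[
z_p(x)=D^{-1/2}\big(\sin\nu_{p,i}^\top x,\ \cos\nu_{p,i}^\top x\big)_{i\in[D]}.
\]
We regard the frequencies as fixed. Let $z(x)=(z_1(x),\dots,z_P(x))\in\RR^d$, where $d=2DP$, so that $\|z(x)\|^2=P$. The benchmark class is
\[
\Theta=\Big\{\theta=(\theta^1,\dots,\theta^P):\ \sum_{p}\|\theta^p\|\le1\Big\}.
\]
It consists of all convex combinations of single-kernel functions of norm at most one. Other radii are handled by rescaling the loss. Every $\theta\in\Theta$ satisfies $\|\theta\|\le1$ and $|\theta^\top z(x)|\le1$.

A learner may use any $\theta\in\RR^d$, with prediction $f_\theta(x)=\clip(\theta^\top z(x))$, where $\clip$ is the projection onto $[-2,2]$. Clipping is inactive near $\Theta$.

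The $J\ge2$ learners are the vertices of a connected graph of diameter $\Delta$, and $\mathcal N_j$ is the set of neighbors of $j$. In slot $t\in[T]$, learner $j$ chooses $\hat\theta_{j,t}$, receives $(x_{j,t},y_{j,t})$, and then sends messages to its neighbors. Information therefore travels one hop per slot. With $\lambda\ge0$, the loss function of this slot is
\[
\ell_{j,t}(\theta)=\Lc(f_\theta(x_{j,t}),y_{j,t})+\lambda\|\theta\|^2 .
\]
We write $z_{j,t}=z(x_{j,t})$ and $\hat f_{j,t}=f_{\hat\theta_{j,t}}$. The learners know $T$ and $\Delta$. We assume $T\ge8\Delta$, since otherwise playing $0$ already gives regret $\Oc(\Delta)$.

Let $\Phi_n=\sum_{t\le n}\sum_{j}\ell_{j,t}$. The \emph{leader} $u_n$ is the minimizer of $\Phi_n$ over $\Theta$ of least norm. Thus $\theta^\star=u_T$ is the best parameter in hindsight under the consensus constraint.

\section{Methods}\label{sec:methods}

\subsection{The Proposed ATL}

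The parameter $\theta^\star$ is not optimal for learner $j$ alone, so that learner's mean gradient $\bar g_j$ at $\theta^\star$ need not be small. Its regret contains the first-order term $\langle\bar g_j,\sum_t(\hat\theta_{j,t}-\theta^\star)\rangle$. This term is small for all learners at once if the \emph{sum} of the played parameters is close to $T\theta^\star$. ATL is designed to achieve this.

We use blocks that double in length up to the middle of the horizon and then halve. Let $h_i=\lfloor T/2^i\rfloor$, and let $N\ge2$ be the largest index with $h_N\ge2\Delta$. With $K=2N$, define the checkpoints
\[
(t_0,\dots,t_K)=(0,\ h_N,\dots,h_1,\ T-h_2,\dots,T-h_N,\ T).
\]
Block $k$ consists of the $n_k=t_k-t_{k-1}$ slots in $(t_{k-1},t_k]$. Put $w_0=w_1=0$. For $k\ge2$, put $s_k=t_{k-1}-\Delta$ and $w_k=u_{s_k}$. Throughout block $k$, every learner plays
\begin{equation}\label{eq:update}
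\hat\theta_t=\frac{t_kw_k-t_{k-1}w_{k-1}}{n_k}.
\end{equation}

\begin{algorithm}[h]
\caption{ATL (at learner $j$)}
\begin{algorithmic}[1]
\State Play $0$ in block $1$.
\For{$k=2,\dots,K$}
\State After slot $s_k$, send a description of $\sum_{t\le s_k}\ell_{j,t}$ on $\Theta$, and relay those of the other learners.
\State After slot $t_{k-1}$, compute $w_k=u_{s_k}$. Play \eqref{eq:update} in block $k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\Tc=\{t_1,\dots,t_{K-1}\}\cup\{s_2,\dots,s_K\}$.

\begin{lemma}\label{lem1}
(i) We have $K\le2\log_2T$, $t_2\le8\Delta$, $T-s_K\le5\Delta$ and $\sum_{n\in\Tc}m(n)\le4T$. For $2\le k\le K$, we have $t_k\le6s_k$, and each of $n_{k-1}$, $n_k$, $m(s_k)$ lies in $[m(t_{k-1})/4,\ 2m(t_{k-1})]$.

(ii) We have $\sum_{t\le t_k}\hat\theta_t=t_kw_k$ for all $k$, and $\hat\theta_t\in2\Theta$ for $t\le t_2$.

(iii) There is an absolute constant $C$ such that, for every $\theta$ and every $M\succeq0$,
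\[
\sum_{t>t_2}\|\hat\theta_t-\theta\|_M^2\le C\sum_{k=2}^K\frac{s_k^2\,\|u_{s_k}-\theta\|_M^2}{m(s_k)} .
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app1}. \end{IEEEproof}

\begin{remark}\label{rem:impl}
For the squared loss, which is the loss implemented in \cite{CH}, it suffices to send $\sum_tz_{j,t}z_{j,t}^\top$ and $\sum_ty_{j,t}z_{j,t}$. There are only $\Oc(\log T)$ exchanges. Adding these statistics along a breadth-first tree and broadcasting the result needs one such pair per link and direction. This takes at most $2\Delta$ slots, and using $2\Delta$ in place of $\Delta$ changes only constants. For other losses, a description of the cumulative loss may be as large as the data. We make no formal privacy claim.
\end{remark}

\subsection{The Safeguarded ATL}

For $\lambda=0$, let
\[
\bar R_n=\frac1J\Big(\sum_{t\le n}\sum_j\ell_{j,t}(\hat\theta_t)-\Phi_n(u_n)\Big).
\]
In the safeguarded version, the learners exchange their loss descriptions and incurred losses in every slot. They then all know $\bar R_n$ by slot $n+\Delta$. At the first $n$ with $\bar R_n>\sqrt{\Delta T}$, they abandon \eqref{eq:update} after slot $n+\Delta$. From then on they all run the same projected gradient descent on $\Theta$ for the network-average loss, with gradients delayed by $\Delta$ slots.

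\section{Theoretical Analysis}\label{sec:TA}

As in \cite{CH,CH2}, the accuracy and the consensus violation of learner $j$ are measured by
\[
R_j=\sum_{t=1}^T\big(\ell_{j,t}(\hat\theta_{j,t})-\ell_{j,t}(\theta^\star)\big),\qquad
V_j=\sum_{t=1}^T\Big|\sum_{i\in\mathcal N_j}\big(\hat f_{j,t}(x_{j,t})-\hat f_{i,t}(x_{j,t})\big)\Big|^2 .
\]
An algorithm has \emph{exact consensus} if $V_j=0$ for all $j$ on every stream. Both versions of ATL have exact consensus by construction. We use the following conditions, where $\Lc'$ is the derivative in the prediction.
\begin{itemize}
\item \textbf{(b1)} Each $\Lc(\cdot,y)$ is convex and differentiable on $[-2,2]$, with $|\Lc'|\le G$ and $\Lc'$ $\beta$-Lipschitz.
\item \textbf{(b2)} Each $\Lc(\cdot,y)$ is $\alpha$-strongly convex on $[-1,1]$.
\item \textbf{(b3)} All samples are independent, and the samples of each learner are identically distributed. Different learners may have unrelated distributions.
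\end{itemize}
The squared loss with bounded labels and the logistic loss with labels $\pm1$ satisfy (b1) and (b2). Condition (b2) concerns the scalar prediction, and does not require strong convexity in $\theta$.

To measure the drift of an arbitrary stream, put $g_{j,t}=\nabla\ell_{j,t}(\theta^\star)$ and $\bar g_j=\frac1T\sum_tg_{j,t}$. Define
\[
B_{j,n}=\sum_{t\le n}(g_{j,t}-\bar g_j),\qquad B_{0,n}=\frac1J\sum_{j=1}^JB_{j,n},\qquad
W_j=\sum_{n\in\Tc}\frac{\|B_{j,n}\|^2}{m(n)}\quad(0\le j\le J).
\]
ATL does not use these quantities.

\begin{theorem}\label{thm1}
Assume (b1) and $\lambda>0$. On every stream, ATL satisfies, for every $j\in[J]$,
\[
V_j=0,\qquad |R_j|\le C\big(\Delta+W_0+\sqrt{W_0W_j}\big),
\]
where $C$ depends only on $G,\beta,\lambda,P$. If the $J$ data sets are arbitrary and each is presented in uniformly random order, with any dependence between the orders, then $\EE|R_j|\le C(\Delta+\log T)$.
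\end{theorem}

\begin{theorem}\label{thm2}
Assume (b1)--(b3) and $\lambda=0$. ATL satisfies, for every $j\in[J]$,
\[
V_j=0,\qquad \EE|R_j|\le C(\Delta+d\log T),
\]
where $C$ depends only on $G,\alpha,\beta$.
\end{theorem}

The lower bounds allow shared randomness and messages of unlimited size.

\begin{theorem}\label{thm3}
Fix any connected graph and any dictionary. Let $\Lc(v,y)=(v-y)^2$ with labels in $[-1,1]$, and let $T$ be even.

(a) Let $\lambda\ge0$. If an algorithm has $\max_j\EE V_j=o(T)$ uniformly over streams, then its worst-case value of $\max_j\EE R_j$ is $\Omega(T)$.

(b) Let $\lambda>0$ and $0\le\omega_0\le\omega_1\le T$. For every algorithm with exact consensus, there is a stream with $W_0\le\omega_0$, $\max_{j\ge1}W_j\le\omega_1$ and
\[
\max_j\EE R_j\ge c\,(\Delta+\sqrt{\omega_0\omega_1}),
\]
where $c$ depends only on $\lambda,P$.

(c) Let $\lambda=0$, suppose that the vectors $z(x)$ span $\RR^d$, and let $T$ exceed a threshold depending only on the dictionary. For every algorithm with exact consensus, there are distributions as in (b3) with $\max_j\EE R_j\ge c(\Delta+d\log T)$, where $c$ is absolute.
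\end{theorem}

\begin{corollary}\label{cor}
Let $\lambda=0$, and let the loss be convex with $|\Lc'|\le G$. On every stream, the safeguarded ATL has $V_j=0$ and $\frac1J\sum_jR_j=\Oc((1+G\sqrt P)\sqrt{\Delta T})$. Under (b1)--(b3), it coincides with ATL except with probability $\Oc((\Delta+d\log T)/\sqrt{\Delta T})$.
\end{corollary}
\begin{IEEEproof} See Appendix~\ref{app4}. \end{IEEEproof}

Both upper bounds use one expansion. Under (b1), for $|v|\le1$ and every real $v'$,
\begin{equation}\label{eq:exp}
\big|\Lc(\clip v',y)-\Lc(v,y)-\Lc'(v,y)(v'-v)\big|\le c_0(v'-v)^2,\qquad c_0=\tfrac\beta2+\tfrac G4 .
\end{equation}
This follows from Taylor's bound, since $|\clip v'-v|\le|v'-v|$ and $|\clip v'-v'|\le(|v'-v|-1)_+\le(v'-v)^2/4$.

\subsection{Proof of Theorem \ref{thm1}}

\emph{(a) Arbitrary streams:} We have $\|g_{j,t}\|\le G_1:=G\sqrt P+2\lambda$. The function $\Phi_n$ is $2\lambda nJ$-strongly convex on $\Theta$. The optimality conditions of $u_n$ and $\theta^\star$ therefore give
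\begin{align*}
2\lambda nJ\|\theta^\star-u_n\|^2
&\le\langle\nabla\Phi_n(\theta^\star)-\nabla\Phi_n(u_n),\theta^\star-u_n\rangle\\
&\le\langle\nabla\Phi_n(\theta^\star)-\tfrac nT\nabla\Phi_T(\theta^\star),\theta^\star-u_n\rangle
=J\langle B_{0,n},\theta^\star-u_n\rangle .
\end{align*}
Hence
\begin{equation}\label{eq:lead}
n\|u_n-\theta^\star\|\le\|B_{0,n}\|/(2\lambda).
\end{equation}
Let $e_t=\hat\theta_t-\theta^\star$. Lemma~\ref{lem1} and \eqref{eq:lead} give $\|e_t\|\le3$ for $t\le t_2$, and $\sum_{t>t_2}\|e_t\|^2\le CW_0$. By \eqref{eq:exp},
\[
\Big|R_j-\sum_t\langle g_{j,t},e_t\rangle\Big|\le(c_0P+\lambda)\sum_t\|e_t\|^2\le C(\Delta+W_0).
\]
Since $e_t$ is constant on blocks, Lemma~\ref{lem1}(ii) gives
\[
\sum_t\langle g_{j,t},e_t\rangle=T\langle\bar g_j,u_{s_K}-\theta^\star\rangle+\sum_{k=1}^K\langle B_{j,t_k}-B_{j,t_{k-1}},e_{t_k}\rangle .
\]
As $B_{0,T}=0$, we have $\|B_{0,s_K}\|\le2G_1(T-s_K)\le10G_1\Delta$. By \eqref{eq:lead} and $T\le6s_K$, the first term has absolute value at most $C\Delta$. The blocks $k=1,2$ contribute at most $6G_1t_2\le C\Delta$. By Cauchy--Schwarz, Lemma~\ref{lem1}(i) and $B_{j,T}=0$, the other blocks contribute at most
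\[
\Big(\sum_{k\ge3}\frac{\|B_{j,t_k}-B_{j,t_{k-1}}\|^2}{n_k}\Big)^{1/2}\Big(\sum_{t>t_2}\|e_t\|^2\Big)^{1/2}\le C\sqrt{W_jW_0}.
\]

\emph{(b) Random order:} The vector $\theta^\star$ does not depend on the orders. So $B_{j,n}$ is a centered sum of $n$ vectors sampled without replacement, and for $0<n<T$,
\[
\EE\|B_{j,n}\|^2\le\frac{n(T-n)}{T-1}G_1^2\le G_1^2\,m(n).
\]
Thus $\EE W_j\le2KG_1^2$ for $j\ge1$. By convexity, $W_0\le\frac1J\sum_{j\ge1}W_j$. The claim follows from $2\sqrt{W_0W_j}\le W_0+W_j$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

Since $|R_j|\le3GT$, we may assume $d\le T$. Define
\[
F(\theta)=\sum_j\EE\,\ell_{j,1}(\theta),\qquad \Sigma=\sum_j\EE\,z_{j,1}z_{j,1}^\top,\qquad S_n=\sum_{t\le n}\sum_jz_{j,t}z_{j,t}^\top ,
\]
and let $\theta^\circ$ minimize $F$ on $\Theta$. By (b2) and optimality, for all $\theta\in\Theta$,
\begin{equation}\label{eq:growth}
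\Phi_n(\theta)-\Phi_n(u_n)\ge\tfrac\alpha2\|\theta-u_n\|_{S_n}^2,\qquad F(\theta)-F(\theta^\circ)\ge\tfrac\alpha2\|\theta-\theta^\circ\|_\Sigma^2 .
\end{equation}

Near the end of the horizon, \eqref{eq:update} magnifies changes of the leader by a factor of order $T/(T-t)$. We must show that these changes are correspondingly small, and \eqref{eq:lead} is no longer available. The next lemma does this on the observed inputs. Its part (i) is the stability bound of Gonen and Shalev-Shwartz \cite{GS}, adapted to several distributions.

\begin{lemma}\label{lem2}
Let $\Gamma=2G^2d/\alpha$. For every $J\ge1$ and $n\in[T]$,
\[
\text{(i)}\ \ \EE[nF(u_n)-\Phi_n(u_n)]\le\Gamma,\qquad
\text{(ii)}\ \ \tfrac\alpha2\,\EE\|\theta^\star-u_n\|_{S_n}^2\le\tfrac{T-n}{T}\,\Gamma .
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app2}. \end{IEEEproof}

On a fresh input in a rarely seen direction, the leader need not be stable. The next lemma sets such inputs aside. It uses leverage reweighting, an idea from Cohen et al.\ \cite{Cohen}.

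\begin{lemma}\label{lem3}
Let $z_1,z_2,\dots$ be i.i.d.\ in $\RR^d$ with $\|z_t\|^2=P$, and let $d\le T$. There is a deterministic set $A$ with $\PP(z_1\notin A)\le128\,d\ln T/T$ such that $H=\EE[1_A(z_1)z_1z_1^\top]$ satisfies
\[
H\preceq\frac4T\sum_{t\le\lceil T/2\rceil}z_tz_t^\top+T^{-2}I
\]
with probability at least $1-T^{-3}$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app3}. \end{IEEEproof}

Fix $j$, write $z_t=z_{j,t}$, and take $A$ and $H$ from Lemma~\ref{lem3}. Note that $H\preceq\Sigma$.

\emph{(a) The quadratic error:} Since $\EE\Phi_n(\theta^\circ)=nF(\theta^\circ)$, Lemma~\ref{lem2}(i) reads
\begin{equation}\label{eq:two}
n\,\EE[F(u_n)-F(\theta^\circ)]+\EE[\Phi_n(\theta^\circ)-\Phi_n(u_n)]\le\Gamma .
\end{equation}
Both terms are nonnegative. By \eqref{eq:growth},
\begin{equation}\label{eq:pop}
\EE\|u_n-\theta^\circ\|_H^2\le Cd/n,\qquad \EE\|\theta^\star-\theta^\circ\|_{S_T}^2\le Cd .
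\end{equation}
We claim that
\begin{equation}\label{eq:key}
n^2\,\EE\|u_n-\theta^\star\|_H^2\le Cd\,m(n)\qquad(0<n<T).
\end{equation}
For $n<T/2$, this follows from \eqref{eq:pop} applied at $n$ and at $T$. For $n\ge T/2$, the vector $h=u_n-\theta^\star$ always satisfies $\|h\|\le2$ and $\|h\|_H\le2$. Lemmas~\ref{lem3} and~\ref{lem2}(ii) then give
\[
\EE\|h\|_H^2\le\tfrac4T\,\EE\|h\|_{S_n}^2+4T^{-2}+4T^{-3}\le Cd\,(T-n)/T^2 .
\]
This proves \eqref{eq:key}. Lemma~\ref{lem1} now yields $\sum_t\EE\|\hat\theta_t-\theta^\star\|_H^2\le9t_2+CdK$. Together with \eqref{eq:pop} at $n=T$, this gives
\begin{equation}\label{eq:Q}
Q:=\sum_t\EE\|\hat\theta_t-\theta^\circ\|_H^2\le C(\Delta+d\log T).
\end{equation}

\emph{(b) Linearization:} Let $\gamma_t=1_A(z_t)\,\Lc'(z_t^\top\theta^\circ,y_{j,t})\,z_t$ and $\bar\gamma=\EE\gamma_t$. The vectors $\gamma_t$ are i.i.d., lie in the range of $H$ almost surely, and satisfy $\EE\gamma_t\gamma_t^\top\preceq G^2H$.

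A slot with $z_t\notin A$ contributes at most $3G$ to $|R_j|$, because predictions are clipped. In the other slots, apply \eqref{eq:exp} at $v=z_t^\top\theta^\circ$ to both $\hat\theta_t$ and $\theta^\star$. We obtain
\[
\Big|R_j-\sum_t\langle\gamma_t,\hat\theta_t-\theta^\star\rangle\Big|
\le3G\sum_t1_{A^c}(z_t)+c_0\sum_t1_A(z_t)\langle z_t,\hat\theta_t-\theta^\circ\rangle^2+c_0\|\theta^\star-\theta^\circ\|_{S_T}^2 .
\]
The parameter $\hat\theta_t$ depends only on earlier slots, so the middle sum has mean $Q$. By Lemma~\ref{lem3}, \eqref{eq:pop} and \eqref{eq:Q}, the right side has mean at most $C(\Delta+d\log T)$.

\emph{(c) The linear term:} By Lemma~\ref{lem1}(ii),
\[
\sum_t\langle\gamma_t,\hat\theta_t-\theta^\star\rangle
=T\langle\bar\gamma,u_{s_K}-\theta^\star\rangle
+\sum_t\langle\gamma_t-\bar\gamma,\hat\theta_t-\theta^\circ\rangle
-\Big\langle\sum_t(\gamma_t-\bar\gamma),\theta^\star-\theta^\circ\Big\rangle .
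\]
We bound the expected absolute value of each term.

For the first, $|\langle\bar\gamma,h\rangle|\le G\|h\|_H$ for all $h$. By \eqref{eq:key}, $T\le6s_K$ and $m(s_K)\le5\Delta$, it contributes at most $C\sqrt{d\Delta}\le C(\Delta+d)$.

The second is a sum of martingale differences with total variance at most $G^2Q$. It contributes at most $G\sqrt Q$.

For the third, $\EE\|\sum_t(\gamma_t-\bar\gamma)\|_{H^+}^2\le TG^2\operatorname{tr}(H^+H)\le TG^2d$. By Cauchy--Schwarz and \eqref{eq:pop}, it contributes at most $G\sqrt{Td}\sqrt{Cd/T}\le Cd$. Adding these bounds proves the theorem. \hfill$\blacksquare$

\begin{remark}\label{rem:own}
For homogeneous data, the same rates hold against each learner's \emph{own} best function in $\Theta$, and hence against its own best kernel. Let $L_j=\sum_t\ell_{j,t}$ and $Z_j=L_j(\theta^\star)-\min_\Theta L_j\ge0$.

Suppose that all distributions in Theorem~\ref{thm2} coincide. By symmetry, $\EE L_j(\theta^\star)\le TF(\theta^\circ)/J$. Lemma~\ref{lem2}(i) for one learner gives $\EE\min_\Theta L_j\ge TF(\theta^\circ)/J-\Gamma$. Hence $\EE Z_j\le\Gamma$.

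Suppose instead that $\lambda>0$ and one data set is dealt out at random, as in the regression experiments of \cite{CH}. Strong convexity and the optimality of $\theta^\star$ give $Z_j\le\|\nabla L_j(\theta^\star)-\nabla\Phi_T(\theta^\star)/J\|^2/(4\lambda T)$. The variance bound for sampling without replacement gives $\EE Z_j\le G_1^2/(4\lambda)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm3}}

In the first two steps, every input equals one point $x$. Let $v_{j,t}=\hat f_{j,t}(x)$ and $c_\lambda=1+\lambda/P$. A parameter predicting $v$ has squared norm at least $v^2/P$, so its loss on label $y$ is at least $c_\lambda v^2-2vy+y^2$. For $|v|\le1$, equality is attained by $vz(x)/P\in\Theta$. Thus $\theta^\star$ predicts the overall mean label divided by $c_\lambda$.

Moreover, $\sum_jV_j=\sum_t\|\Lambda v_t\|^2$, where $\Lambda$ is the graph Laplacian and $v_t=(v_{j,t})_j$. Exact consensus therefore forces all predictions to agree. We use the same random seed on all streams.

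\emph{1) The cost of drift:} Let $0\le\epsilon\le a\le1$. Put $\chi_1=1$, $\chi_2=-1$, and $\chi_j=0$ otherwise. For $\sigma=\pm1$, stream $\sigma$ has
\[
y_{j,t}=a\chi_j\quad(t\le T/2),\qquad y_{j,t}=\sigma\epsilon\quad(t>T/2).
\]
The benchmark predicts $\sigma\epsilon/(2c_\lambda)$. Use $c_\lambda v^2\ge0$ in the first half and $c_\lambda v^2-2\sigma\epsilon v\ge-\epsilon^2/c_\lambda$ in the second. The regret on stream $\sigma$ then satisfies
\[
R_j^\sigma\ge\frac{Ta\epsilon\sigma\chi_j}{2c_\lambda}-\frac{T\epsilon^2}{4c_\lambda}-2a\chi_j\sum_{t\le T/2}v_{j,t}.
\]
The predictions of the first half do not depend on $\sigma$. Since $\epsilon\le a$,
\begin{equation}\label{eq:low}
R_1^{+}+R_2^{-}\ge\frac{Ta\epsilon}{2c_\lambda}-2a\sum_{t\le T/2}(v_{1,t}-v_{2,t}).
\end{equation}
By connectivity, $|v_{1,t}-v_{2,t}|\le C\|\Lambda v_t\|$ with $C$ depending on the graph. Under the hypothesis of (a), the last sum in \eqref{eq:low} has mean $o(T)$ by Cauchy--Schwarz. Taking $a=\epsilon=1$ proves (a).

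Under exact consensus the last sum vanishes. On both streams, $\|B_{0,n}\|=\sqrt P\,\epsilon\,m(n)$ and $\|B_{j,n}\|\le2\sqrt P\,a\,m(n)$. By Lemma~\ref{lem1}(i), $W_0\le4P\epsilon^2T$ and $W_j\le16Pa^2T$. Choose $\epsilon^2=\omega_0/(16PT)$ and $a^2=\omega_1/(16PT)$. Both streams are then admissible in (b), and one of them gives a learner expected regret at least $\sqrt{\omega_0\omega_1}/(64Pc_\lambda)$.

\emph{2) The cost of distance:} Take learners $i,i'$ at distance $\Delta$. Consider three streams whose labels are constant in time: all labels $+1$; all labels $-1$; and a hybrid with label $+1$ exactly at the learners at distance less than $\Delta/2$ from $i$, and $-1$ elsewhere.

For $t\le\lceil\Delta/2\rceil$, learner $i$ cannot distinguish the hybrid from the first stream, and $i'$ cannot distinguish it from the second. Exact consensus on the hybrid forces the same predictions on the first two streams in these slots. When all labels equal $\sigma$, a slot with prediction $v$ adds at least $c_\lambda(v-\sigma/c_\lambda)^2\ge0$ to the regret. The average of this over $\sigma$ is at least $1/c_\lambda$. So one of the two streams gives expected regret at least $\Delta/(2c_\lambda)$.

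These two streams have zero drift and satisfy (b3). Together with step 1, this proves (b).

\emph{3) The cost of estimation:} This is the classical single-learner phenomenon (cf.\ \cite{Vovk}). Choose $x_1,\dots,x_d$ with linearly independent features. There is $b\in(0,1/2]$ such that every $\mu\in[-b,b]^{d-1}$ has a parameter $\theta_\mu\in\Theta$ predicting $\mu_i$ at $x_i$ for $i<d$, and $0$ at $x_d$.

Learner $1$ receives a uniform point $x_i$, $i<d$, with a label $\pm1$ of mean $\mu_i$. All other learners receive $(x_d,0)$. Then
\[
\sum_t\ell_{1,t}(\theta^\star)\le\Phi_T(\theta^\star)\le\Phi_T(\theta_\mu)=\sum_t\ell_{1,t}(\theta_\mu),
\]
so $\EE R_1\ge\frac1{d-1}\sum_t\sum_{i<d}\EE(\hat f_{1,t}(x_i)-\mu_i)^2$.

Draw the $\mu_i$ independently with density $b^{-1}\cos^2(\pi\mu_i/2b)$, whose Fisher information is $\pi^2/b^2$. One slot carries Fisher information at most $2/(d-1)$ about $\mu_i$. The van Trees inequality \cite{GL} bounds the Bayes mean squared error from below by the reciprocal of the prior information plus the mean data information. Applying it conditionally on the other coordinates gives
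\[
\EE R_1\ge\sum_{t=1}^T\Big(\frac{\pi^2}{b^2}+\frac{2(t-1)}{d-1}\Big)^{-1}\ge\frac{d-1}2\ln\Big(1+\frac{2b^2T}{\pi^2(d-1)}\Big).
\]
For large $T$ this is at least $\frac d8\ln T$, and some fixed $\mu$ attains this bound. Together with step 2, this proves (c). \hfill$\blacksquare$

\begin{remark}\label{rem:false}
Step 1 with $J=2$, $P=1$, $\lambda=0$ and $a=\epsilon=1$ is a counterexample to \cite[Theorems 1 and 2]{CH}. Inequality \eqref{eq:low} also holds for unclipped predictions. Assumption (a4) of \cite{CH} is trivial for $P=1$, and its other assumptions hold once the iterates are bounded, which we now check.

The iterates are multiples $v_jz(x)$. The new mean of $v_1,v_2$ is a convex combination of the old mean and the mean label. Let $w=(v_1-v_2)/2$ and $\delta=y_1-y_2$, and let $\nu z(x)$ be the multiplier of learner $1$. With the parameters $\eta=\rho=\sqrt T$ of \cite{CH}, one update reads
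\[
\eta(w'-w)=-2w'-(\nu'-\delta),\qquad \nu'-\nu=\rho w'.
\]
So $\eta w^2+(\nu-\delta)^2/\rho$ does not increase within a half, which gives $w^2\le20/T$ throughout. The gap in \cite{CH} lies in its Lemma 2, which applies to a single learner a multiplier inequality valid only for the sum over the network.
\end{remark}

\section{Examples}\label{sec:ex}

We report no numerical experiments. Three exact examples, all with $\lambda=0$, show the roles of the update, the curvature and the benchmark. Below, the $\xi_t$ are independent uniform signs.

\subsection{Following the Leader}

Take two learners, one input point, the squared loss, $y_{1,t}=2+\xi_t$ and $y_{2,t}=0$. The leader $u_n$ predicts $1-\zeta_n/2$, where $\zeta_n$ is the negative part of $\frac1n\sum_{t\le n}\xi_t$. We have $\EE\zeta_n\sim(2\pi n)^{-1/2}$ and $\EE\zeta_n^2\le1/n$. If both learners play $u_{t-1}$, with $u_0=0$, then
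\[
\EE R_2=T\,\EE\zeta_T-\sum_{n<T}\EE\zeta_n+\Oc(\log T)\sim-\sqrt{T/(2\pi)} .
\]
By \eqref{eq:two}, $0\le\EE(R_1+R_2)=\Oc(\log T)$. Hence $\EE R_1\sim\sqrt{T/(2\pi)}$. On the same data, ATL has $\EE|R_1|+\EE|R_2|=\Oc(\log T)$.

\subsection{A Loss Without Curvature}

Take two learners, one input point, $\Lc(v,y)=2-yv$, $y_{1,t}=(1+\xi_t)/2$, $y_{2,t}=-1/2$, and odd $T$. Conditions (b1) and (b3) hold, and the benchmark predicts $v^\star=\operatorname{sign}\sum_t\xi_t$. For common predictions $v_t\in[-2,2]$, we have $R_2=\frac12(\sum_tv_t-Tv^\star)$ and $\EE|R_1+R_2|=\Oc(\sqrt T)$.

The first $\lceil0.9T\rceil$ slots determine $\sum_tv_t$ to within $0.2T$. By the central limit theorem, with probability bounded away from zero, both values of $v^\star$ still have conditional probability bounded away from zero. Thus $\EE|R_2|=\Omega(T)$. Since $\max(R_1,R_2)\ge|R_2|-|R_1+R_2|$, every algorithm with exact consensus has $\EE\max(R_1,R_2)=\Omega(T)$.

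\subsection{A Different Kernel for Each Learner}

The benchmark of \cite[Theorem 2]{CH} lets each learner choose its preferred kernel among the $P$ single-kernel consensus optima. Remark~\ref{rem:own} covers this benchmark for homogeneous data. For heterogeneous data it is unattainable, even on constant streams.

Take $D=1$, two kernels with frequencies $2\pi$ and $\pi/2$, and the squared loss. Let three learners always see $(0,1)$, $(0,-1)$ and $(1,1)$, respectively. The two single-kernel optima predict $1/3$ and $0$ at $x=0$. The benchmarks of learners $1$ and $2$ then cost $4/9$ and $1$ per slot. Any common prediction costs these two learners at least $2$ in total.

\section{Concluding Remarks}\label{sec:con}

Making the running average of the played parameters equal the leader removes the first-order regret of all learners at once. For curved losses and stationary data as in Theorems~\ref{thm1} and~\ref{thm2}, this improves the per-learner regret from $\Oc(\sqrt T)$ to the optimal logarithmic order, and the consensus violation from $\Oc(\sqrt T)$ to zero. For regularized losses, the same method has the optimal dependence on drift.

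We leave open whether smoothness is necessary, whether gradient messages suffice for non-quadratic losses, and what rate is optimal when $T$ is unknown.

\appendices

\section{Proof of Lemma \ref{lem1}}\label{app1}

(i) We have $2^N\le T$, $h_i-2h_{i+1}\in\{0,1\}$ and $2\Delta\le h_N<4\Delta$. These give the bounds on $K$, on $t_2=h_{N-1}$, and on $T-s_K=h_N+\Delta$.

The first and last blocks have length $h_N$. The block from $h_1$ to $T-h_2$ has length in $[h_2,h_2+2]$. Every other block has endpoints with $m$-values $h_i$ and $h_{i+1}$, and has length $h_{i+1}$ or $h_{i+1}+1$. Since $h_i\ge2$ for $i\le N$, both blocks adjacent to an interior checkpoint $t$ have length in $[m(t)/4,2m(t)]$.

Next, $|m(s_k)-m(t_{k-1})|\le\Delta\le m(t_{k-1})/2$, and $t_k\le3t_{k-1}\le6s_k$. Finally, $\sum_km(t_k)\le3T/2$, so $\sum_{n\in\Tc}m(n)\le\frac52\cdot\frac32T\le4T$.

(ii) The sum telescopes. Block $1$ plays $0$, and block $2$ plays $(t_2/n_2)w_2$ with $t_2\le2n_2$.

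(iii) In block $k\ge3$, we have $n_k(\hat\theta_t-\theta)=t_k(w_k-\theta)-t_{k-1}(w_{k-1}-\theta)$. This block therefore contributes at most
\[
\frac{72}{n_k}\big(s_k^2\|w_k-\theta\|_M^2+s_{k-1}^2\|w_{k-1}-\theta\|_M^2\big).
\]
By (i), $m(s_k)\le8n_k$ and $m(s_{k-1})\le8n_{k-1}\le64n_k$. Summing over $k$ proves the claim.

\section{Proof of Lemma \ref{lem2}}\label{app2}

(i) Index the first $nJ$ samples by $i$, and drop the subscript $n$. For a given $i$, replace sample $i$ by an independent copy, and mark the resulting objects with primes. Put
\[
U_i=\ell_i'(u)-\ell_i'(u')+\ell_i(u')-\ell_i(u)=[\Phi(u')-\Phi(u)]+[\Phi'(u)-\Phi'(u')].
\]
Exchanging the sample and its copy shows that $\EE U_i=2\EE[\ell_i'(u)-\ell_i(u)]$. Hence $\EE[nF(u)-\Phi(u)]=\frac12\sum_i\EE U_i$.

Let $h=u'-u$ and $q=\|h\|_S^2+\|h\|_{S'}^2$. Define the leverages $a_i=z_i^\top S^+z_i$ and $a_i'=z_i'^\top(S')^+z_i'$. The vector $z_i$ lies in the range of $S$, and $z_i'$ lies in the range of $S'$. By \eqref{eq:growth} and Cauchy--Schwarz,
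\[
\tfrac\alpha2q\le U_i\le G\big(|h^\top z_i|+|h^\top z_i'|\big)\le G\sqrt{(a_i+a_i')\,q}.
\]
Thus $U_i\le2G^2(a_i+a_i')/\alpha$. Since $\EE a_i'=\EE a_i$ and $\sum_ia_i=\operatorname{rank}S\le d$, part (i) follows.

(ii) The slots are exchangeable and $\theta^\star$ is a symmetric function of them. Therefore
\[
\EE\Phi_n(\theta^\star)=\tfrac nT\,\EE\Phi_T(\theta^\star)\le\tfrac nT\,\EE\Phi_T(u_n)=\tfrac nT\,\EE[\Phi_n(u_n)+(T-n)F(u_n)].
\]
Subtracting $\EE\Phi_n(u_n)$ gives
\[
\EE[\Phi_n(\theta^\star)-\Phi_n(u_n)]\le\tfrac{T-n}T\,\EE[nF(u_n)-\Phi_n(u_n)].
\]
Now apply \eqref{eq:growth} and part (i).

\section{Proof of Lemma \ref{lem3}}\label{app3}

Let $\tau=T/(128\ln T)$. If $\tau<1$, take $A=\emptyset$. Otherwise, let $\phi_M(z)=\min\{1,\tau/(z^\top M^{-1}z)\}$. The map
\[
M\mapsto T^{-2}I+\EE[\phi_M(z_1)z_1z_1^\top]
\]
is continuous and sends the compact convex set $\{M:T^{-2}I\preceq M\preceq(T^{-2}+P)I\}$ into itself. By Brouwer's theorem it has a fixed point $M$.

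Set $A=\{z:z^\top M^{-1}z\le\tau\}$, so that $H\preceq M-T^{-2}I$. Multiplying the fixed point equation by $M^{-1}$ and taking traces gives
\[
d\ge\EE\min\{z_1^\top M^{-1}z_1,\tau\}\ge\tau\,\PP(z_1\notin A).
\]

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}: if $X_1,\dots,X_n$ are independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $r$, then $\PP(\lambda_{\min}(\sum_tX_t)\le n/2)\le d\,e^{-n/(8r)}$. Take
\[
X_t=M^{-1/2}\big(T^{-2}I+\phi_M(z_t)z_tz_t^\top\big)M^{-1/2},\qquad n=\lceil T/2\rceil,\qquad r=2\tau\ge1+\tau .
\]
Except with probability $dT^{-4}\le T^{-3}$, we obtain $M\preceq2T^{-2}I+\frac2n\sum_{t\le n}z_tz_t^\top$. This proves the lemma.

\section{Proof of Corollary \ref{cor}}\label{app4}

Since $\Phi_n(u_n)\ge\Phi_{n-1}(u_{n-1})+\sum_j\ell_{j,n}(u_n)$, each slot increases $\bar R_n$ by at most $3G$. So the average regret up to the switch is at most $\sqrt{\Delta T}+3G(\Delta+1)$. For convex losses with gradients of norm at most $G\sqrt P$, on a set of diameter at most $2$, projected gradient descent with delay $\Delta$ has regret $\Oc(G\sqrt{P\Delta T})$ \cite{QK}. The total regret is at most the sum of the regrets of the two periods, which proves the first claim.

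For the second claim, consider the run of ATL without the safeguard. Write $J\bar R_n=X_n+Y_n$, where
\[
X_n=\sum_{t\le n}\sum_j\big(\ell_{j,t}(\hat\theta_t)-\ell_{j,t}(\theta^\circ)\big),\qquad Y_n=\Phi_n(\theta^\circ)-\Phi_n(u_n).
\]

The variable $Y_n/n$ is a supremum of i.i.d.\ averages, and hence a nonnegative reverse submartingale. Its mean is at most $\Gamma/n$ by \eqref{eq:two}. Doob's inequality gives $\PP(\max_{2^i\le n<2^{i+1}}Y_n>a)\le2\Gamma/a$. Thus $\PP(\max_nY_n>a)\le Cd\log T/a$.

Let $A_j$ and $\bar\gamma_j$ be the objects in the proof of Theorem~\ref{thm2} for learner $j$. The expansion used there bounds $X_n$ by
\[
\Big\langle\sum_j\bar\gamma_j,\sum_{t\le n}(\hat\theta_t-\theta^\circ)\Big\rangle
\]
plus $J$ martingales and $J$ nondecreasing remainders. By Doob's $L^2$ inequality, \eqref{eq:Q} and Lemma~\ref{lem3}, the expected maxima of the martingales and remainders sum to at most $CJ(\Delta+d\log T)$.

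The displayed term is affine in $n$ on each block, so it is largest at a checkpoint. By Lemma~\ref{lem1}(ii) and the convexity of $F$ on $\Theta$, its value at $t_k$ is at most
\[
t_k\big(F(w_k)-F(\theta^\circ)\big)+2GT\sum_j\PP(z_{j,1}\notin A_j).
\]
The second term does not depend on $k$ and is at most $CJd\log T$. The first is nonnegative, and by \eqref{eq:two} its expected sum over $k$ is at most $4GJ\Delta+6K\Gamma$. Hence $\EE\max_{0\le n\le T}X_n\le CJ(\Delta+d\log T)$. Markov's inequality and the bound on $Y_n$, both at level $a=J\sqrt{\Delta T}/2$, complete the proof.

\end{document}
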